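\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\uc}{\mathcal{U}}
\newcommand{\oc}{\mathcal{O}}
\newcommand{\hi}{(\pi\hc_t)^{-1}}
\newcommand{\wh}{\widehat}
\newcommand{\tf}{{\widehat T}}
\newcommand{\xa}{{\widehat x_0}}
\newcommand{\xf}{{\widehat x_f}}
\newcommand{\la}{{\widehat\ell_0}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bsi}{\boldsymbol{\sigma}}

\title{A short proof of the Stefani--Zezza comparison theorem\\ for Lipschitz Hamiltonian flows}
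\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A theorem of Stefani and Zezza bounds the cost of an admissible trajectory from below by a function of its final time and point. It requires a super-Hamiltonian whose flow, issuing from a horizontal Lagrangian submanifold, is Lipschitz and has a bi-Lipschitz projection covering the trajectory. We prove this theorem with one integration by parts in one variable and Fubini's theorem. The exactness of the Cartan form, the Lipschitz Stokes theorem and flat forms are not used. At almost every time the Hamiltonian may be either differentiable or locally Lipschitz. The Lipschitz--Carath\'eodory hypothesis of the original statement is weakened to integrability.
\end{abstract}

\noindent\textbf{\textit{MSC Classification.}} 49K15, 49J30

\section{Introduction}

This paper is devoted to the main theorem of G.~Stefani and P.~Zezza \cite[Theorem~3.9]{SZ}, which reduces the strong local optimality of a Pontryagin extremal to a finite dimensional problem. The theorem is a version of Weierstrass's field theory in which the Hamiltonian may exceed the maximised one and the flow is only Lipschitz. The first feature serves singular arcs, the second serves switchings.

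For smooth flows the standard proof follows Hilbert: the Cartan form is exact on the manifold swept by the flow, so its integral over a closed curve vanishes, see \cite[Theorem~17.1]{AS}. In \cite{SZ} this scheme is carried to Lipschitz flows in three stages. A Stokes theorem for Lipschitz maps gives exactness at each fixed time (Lemma~3.2 therein). The chain rule for Lipschitz functions, in the setting of Whitney's flat forms, gives exactness in time and space (Lemma~3.3). Finally the form is integrated along a closed curve made from the two trajectories. The delicate point is that identities valid almost everywhere have to be used along a curve, which is a null set.

Our proof needs no statement about the field as a whole. Its steps are the following.
\begin{itemize}
\item Lift the competing trajectory to the cotangent bundle, as $\mu(t)=\hc_t(\rho(t))$, where $\hc$ is the flow and $\rho$ is a curve of initial conditions.
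\item Deform $\mu$ into a solution of the Hamiltonian system through the curves
\[
\lambda_s(t)=\hc_t\bigl(\rho(\max\{s,t\})\bigr).
\]
\item Observe that $\lambda_s$ solves the Hamiltonian system for $t<s$ and does not move with $s$ for $t>s$. Its action is therefore independent of $s$.
\end{itemize}
This is Lemma~\ref{action}. The theorem, Theorem~\ref{main}, follows from it by substitution.

The ingredients are classical. To follow an extremal up to a moving point of the competitor, and the competitor afterwards, is Weierstrass's own construction, see \cite[Chapter~III]{Bo}. The first variation along a family of extremals also underlies the method of characteristics and the shadow price lemma of \cite[Chapter~5]{SL}. These arguments differentiate the velocity with respect to the parameter, so they ask for a differentiable family and treat switching surfaces separately. For a Lipschitz flow the velocity need not even be continuous in the parameter. Our contribution is to notice that this does not matter if Weierstrass's construction is made in the cotangent bundle and one integrates by parts \emph{before} differentiating: the standard pairing of a strongly and a weakly convergent sequence then suffices. The setting and the statements of the theorems are those of \cite{SZ}, with some hypotheses weakened.

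The Hamiltonian approach of \cite{SZ} has since been applied in \cite{PS} and \cite{CP}. The smooth case is used in \cite[Theorem~3.1]{ABM}, where the reader is referred to the argument of \cite{AS}, and a criterion with a bi-Lipschitz projection is used in \cite[Section~7]{AM}.

\subsection{The problem}

Let $M$ be a smooth connected paracompact manifold, let $N_0,N_f$ be embedded submanifolds, and let $U\subseteq\R^m$. The problem is to minimise
\[
J(T,\xi,\upsilon)=c_0(\xi(0))+c_f(\xi(T))+\int_0^T f^0(\xi(t),\upsilon(t))\,dt
\]
over the \emph{admissible} triples, that is, those with
\[
\dot\xi(t)=f(\xi(t),\upsilon(t))\ \text{ a.e.},\qquad \xi(0)\in N_0,\quad \xi(T)\in N_f,\qquad \upsilon\in L^\infty([0,T],U).
\]
The data are smooth and $T>0$ is either prescribed or free. We fix an admissible triple $(\tf,\wh\xi,\wh\upsilon)$ and call its end points $\xa$ and $\xf$.

\begin{definition}
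We call $\wh\xi$ a strong local minimiser if $J(T,\xi,\upsilon)\ge J(\tf,\wh\xi,\wh\upsilon)$ for all admissible triples such that the graph of $\xi$ lies in some fixed neighbourhood of the graph of $\wh\xi$, and $(T,\xi(T))$ lies in some fixed neighbourhood of $(\tf,\xf)$.
\end{definition}

\section{Notations and preliminary results}

\subsection{Symplectic notations}\label{symp}

Let $\pi:T^*M\to M$ be the projection, $\bs$ the Liouville form and $\bsi=d\bs$. The Hamiltonian vector field of a function $H_t$ is defined by $dH_t=\bsi(\cdot,\vec H_t)$.

No class of Hamiltonians is named in \cite{SZ}. The definition of $\vec H_t$ there presupposes that $H_t$ is differentiable, while in the bang--bang applications $H_t$ is only locally Lipschitz. We admit both cases. A \emph{Hamiltonian} is a time dependent function $H_t$, on an open subset of $T^*M$, which for a.e.\ $t$ is differentiable or locally Lipschitz; see also Remark~\ref{reading}. A \emph{solution} is an absolutely continuous curve $\lambda$ such that, for a.e.\ $t$, $H_t$ is differentiable at $\lambda(t)$ and $\dot\lambda(t)=\vec H_t(\lambda(t))$.

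To avoid charts, embed $M$ in some $\R^d$ and represent $\ell\in T_x^*M$ by the pair $(x,p)$, where $p\in T_xM$ and $\langle\ell,v\rangle=p\cdot v$. Then $T^*M$ is a submanifold of $\R^{2d}$ and $\bs$ is the restriction of $p\cdot dx$. Hence a solution $\lambda=(x,p)$ satisfies, for a.e.\ $t$,
\begin{equation}\label{ham}
\langle dH_t(\lambda(t)),(\delta x,\delta p)\rangle=\delta p\cdot\dot x(t)-\dot p(t)\cdot\delta x
\qquad\text{for all }(\delta x,\delta p)\in T_{\lambda(t)}T^*M .
\end{equation}

The following standard fact is needed only when $H_t$ is not locally Lipschitz.

\begin{remark}\label{dini}
Let $g$ be a real function on an interval such that $g(r)-g(s)=O(|r-s|)$ as $r\to s$, for every $s$. If $|g'|<C$ outside a null set $Z$, then $g$ is Lipschitz.

Indeed, let $k(s)=\pm g(s)-Cs$. The interval is a countable union of sets on which $k$ is Lipschitz, so $k(Z)$ is null. If $k(b)<k(c)$ for some $b<c$, choose $y\notin k(Z)$ strictly between these values. At the last point of $[b,c]$ where $k=y$ we have $k'\ge0$, although $k'<0$ outside $Z$. So $k$ is non-increasing for both signs.
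\end{remark}

\subsection{The Pontryagin maximum principle}

For $p_0\in\{0,1\}$ put
\[
F(\ell,u)=\langle\ell,f(\pi\ell,u)\rangle-p_0f^0(\pi\ell,u),\qquad
\wh F_t=F(\cdot,\wh\upsilon(t)),\qquad F_{\max}=\sup_{u\in U}F(\cdot,u).
\]
The next assumption is in force throughout.

\begin{assumption}\label{PMP}
There are $p_0\in\{0,1\}$ and a solution $\wh\lambda:[0,\tf]\to T^*M$ for $\wh F_t$, not both zero, such that $\pi\wh\lambda=\wh\xi$ and
\[
\wh\lambda(0)=p_0\,dc_0(\xa)\ \text{ on }T_{\xa}N_0,\qquad
\wh\lambda(\tf)=-p_0\,dc_f(\xf)\ \text{ on }T_{\xf}N_f .
\]
Almost everywhere, $\wh F_t(\wh\lambda(t))$ and $F_{\max}(\wh\lambda(t))$ equal one and the same constant, which is zero if $T$ is free.
\end{assumption}

We write $\la=\wh\lambda(0)$. As in \cite{SZ}, $\alpha$ and $\beta$ are smooth functions near $\xa$ and $\xf$ with
\begin{equation}\label{ab}
\alpha=p_0c_0\ \text{ on }N_0,\quad d\alpha(\xa)=\la,\qquad
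\beta=p_0c_f\ \text{ on }N_f,\quad d\beta(\xf)=-\wh\lambda(\tf).
\end{equation}

\section{A direct approach to optimality}

Section~\ref{sact} computes the action of a curve carried by the flow, and contains all the analysis. Section~\ref{ssup} deduces the main theorem. Sections~\ref{sabs} and \ref{smin} recover the two optimality criteria of \cite{SZ}.

\subsection{The action}\label{sact}

Let $\Lambda$ be the graph of $d\alpha$ over an open neighbourhood of $\xa$, let $I=[0,T_1]$ with $T_1>\tf$, and let $H$ be a Hamiltonian.

\begin{assumption}\label{reg}\
\begin{enumerate}
\item Each $\ell\in\Lambda$ is the initial point of a unique solution $t\in I\mapsto\hc_t(\ell)$, and the flow $\hc:I\times\Lambda\to T^*M$ is Lipschitz.
\item For each $\ell\in\Lambda$ the function $t\mapsto H_t(\hc_t(\ell))$ is integrable on $I$.
\end{enumerate}
\end{assumption}

This follows from \cite[Assumption~3.1]{SZ}. There the function $\langle\hc_t,\pi_*\vec H_t\circ\hc_t\rangle-H_t\circ\hc_t$ is required to be bounded and measurable in $t$, which gives item~2. It is also required to be Lipschitz in $\ell$, which we shall not use.

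The \emph{action} of a curve $\lambda=(x,p):[0,T]\to T^*M$ is
\[
\ac(\lambda)=\alpha(x(0))+\int_0^T\bigl\{p(t)\cdot\dot x(t)-H_t(\lambda(t))\bigr\}\,dt .
\]
We denote by $\theta(T,\ell)$ the action of the solution $t\in[0,T]\mapsto\hc_t(\ell)$. This is the function $\theta$ of \cite{SZ}.

\begin{lemma}\label{action}
Under Assumption~\ref{reg}, let $T\in I$, let $\rho:[0,T]\to\Lambda$ be Lipschitz and let $\mu(t)=\hc_t(\rho(t))$. Then
\[
\ac(\mu)=\theta(T,\rho(T)).
\]
\end{lemma}

\begin{proof}
On the square $[0,T]^2$ consider the Lipschitz map
\[
\lambda_s(t)=(x_s(t),p_s(t)):=\hc_t\bigl(\rho(\max\{s,t\})\bigr).
\]
Since $\lambda_0=\mu$ and $\lambda_T(t)=\hc_t(\rho(T))$, the claim is $\ac(\lambda_0)=\ac(\lambda_T)$. Write
\[
\ac(\lambda_s)=a(s)-\int_0^Th(s,t)\,dt,\qquad
a(s):=\alpha(x_s(0))+\int_0^Tp_s\cdot\dot x_s\,dt,\quad h(s,t):=H_t(\lambda_s(t)).
\]
With a dot for $\partial_t$ and a prime for $\partial_s$, the function $w:=p'\cdot\dot x-\dot p\cdot x'$ is defined a.e.\ on the square and is bounded. We show that both terms of the action have increment $\iint w$ between $s=0$ and $s=T$.

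\emph{The first term.} The point $x_s(T)$ does not depend on $s$. So, integrating $p_s\cdot(\dot x_r-\dot x_s)$ by parts,
\begin{equation}\label{parts}
\begin{split}
a(r)-a(s)={}&\bigl[\alpha(x_r(0))-\alpha(x_s(0))-p_s(0)\cdot(x_r(0)-x_s(0))\bigr]\\
&+\int_0^T\bigl\{(p_r-p_s)\cdot\dot x_r-\dot p_s\cdot(x_r-x_s)\bigr\}\,dt .
\end{split}
\end{equation}
In particular $a$ is Lipschitz. For a.e.\ $s$ the derivative $\lambda_s'(t)$ exists for a.e.\ $t$. Fix such an $s$, divide \eqref{parts} by $r-s$ and let $r\to s$. The square bracket is $o(r-s)$, because $\lambda_s(0)$ lies on the graph of $d\alpha$. The difference quotients of $x$ and $p$ converge in $L^2$, by bounded convergence. Finally $\dot x_r\to\dot x_s$ weakly in $L^2$, because $\dot x_r$ is uniformly bounded and $x_r\to x_s$ uniformly. Hence $a'(s)=\int_0^Tw\,dt$, and
\[
a(T)-a(0)=\iint w .
\]

\emph{The second term.} We have $\partial_sh=w$ a.e.\ on the square.\footnote{The function $H_t(\hc_t(\rho(s)))$ is measurable in $t$ and, for a.e.\ $t$, continuous in $s$. So $h$ is jointly measurable, and so is the set where $\partial_sh$ exists and equals $w$. Fubini's theorem therefore applies to this set in either order.} For $t<s$ this is \eqref{ham} applied to the vector $\lambda'_s(t)$, since $\lambda_s$ is a solution on $[0,s]$. For $t>s$ both sides vanish, since $\lambda_s(t)=\mu(t)$. Moreover $h(\cdot,t)$ is Lipschitz for a.e.\ $t$: this is clear if $H_t$ is locally Lipschitz, and follows from Remark~\ref{dini} if $H_t$ is differentiable. Thus $h(T,t)-h(0,t)=\int_0^Tw\,ds$ for a.e.\ $t$. As $h(T,\cdot)$ is integrable, so is $h(0,\cdot)$, and
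\[
\int_0^Th(T,t)\,dt-\int_0^Th(0,t)\,dt=\iint w .\qedhere
\]
\end{proof}

\begin{remark}\label{ac}
The lemma also holds for absolutely continuous $\rho$. Let $\varphi$ be the inverse of $t\mapsto t+\int_0^t|\dot\rho|$, and apply it to the Lipschitz curve $\rho\circ\varphi$, the Hamiltonian $\dot\varphi(\tau)H_{\varphi(\tau)}$ and the flow $\hc_{\varphi(\tau)}$. This change of time preserves null sets and actions. The remark matters only if $f$ is unbounded along a trajectory, which can happen when $U$ approaches the boundary of the domain of $f$.
\end{remark}

\subsection{The super-Hamiltonian and the comparison of costs}\label{ssup}

The two remaining hypotheses are Assumptions~3.5 and 3.7 of \cite{SZ}.

\begin{assumption}\label{super}
The Hamiltonian $H$ satisfies
\begin{subequations}
\begin{align}
H_t(\hc_t(\ell))&\ge F_{\max}(\hc_t(\ell)), && (t,\ell)\in I\times\Lambda,\label{s1}\\
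H_t(\wh\lambda(t))&=\wh F_t(\wh\lambda(t)), && \text{a.e. }t\in[0,\tf],\label{s2}\\
\vec H_t(\wh\lambda(t))&=\overrightarrow{\wh F_t}(\wh\lambda(t)), && \text{a.e. }t\in[0,\tf].\label{s3}
\end{align}
\end{subequations}
\end{assumption}

\begin{assumption}\label{inv}
The map $(t,\ell)\mapsto(t,\pi\hc_t(\ell))$ is bi-Lipschitz from $I\times\Lambda$ onto an open subset $\uc$ of $I\times M$ which contains the graph of $\wh\xi$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~3.9]{SZ}}]\label{main}
Suppose that Assumptions~\ref{reg}, \ref{super} and \ref{inv} hold. Let $(T,\xi,\upsilon)$ be admissible, with the graph of $\xi$ in $\uc$, and put $\rho(t)=\hi(\xi(t))$. Then
\begin{equation}\label{cost}
p_0\bigl(J(T,\xi,\upsilon)-J(\tf,\wh\xi,\wh\upsilon)\bigr)\ \ge\
\beta(\xi(T))+\theta(T,\rho(T))-\beta(\xf)-\theta(\tf,\la).
\end{equation}
\end{theorem}

\begin{proof}
By Assumption~\ref{inv}, $\rho$ is Lipschitz (or absolutely continuous) together with $\xi$. The curve $\mu(t)=\hc_t(\rho(t))$ projects onto $\xi$, so $\langle\mu,\dot\xi\rangle=F(\mu,\upsilon)+p_0f^0(\xi,\upsilon)$. With \eqref{ab}, Lemma~\ref{action} becomes
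\begin{equation}\label{excess}
p_0J(T,\xi,\upsilon)=\beta(\xi(T))+\theta(T,\rho(T))+\int_0^T\bigl\{H_t(\mu(t))-F(\mu(t),\upsilon(t))\bigr\}\,dt .
\end{equation}
The integral is non-negative by \eqref{s1}. For the reference triple, \eqref{s3} gives $\wh\lambda(t)=\hc_t(\la)$; hence $\rho\equiv\la$, $\mu=\wh\lambda$, and the integral vanishes by \eqref{s2}. Subtracting the two instances of \eqref{excess} gives \eqref{cost}.
\end{proof}

\begin{remark}\label{reading}
The regularity of $H_t$ fixed in Section~\ref{symp} serves only to make the function $s\mapsto H_t(\hc_t(\rho(s)))$ absolutely continuous for a.e.\ $t$. The proof of \cite[Lemma~3.2]{SZ} applies the fundamental theorem of calculus to this same function. So our argument covers every class of Hamiltonians for which that step is legitimate.

Some such regularity is necessarily implicit in \cite{SZ}. Take $M=\R$, $\alpha(x)=x$ and $H=\kappa(x)p$, with $\kappa=1$ for $x\le0$ and $\kappa=2$ for $x>0$. The flow from the points $(z,1)$ of $\Lambda$ is Lipschitz, the integrand of the action vanishes along it, and $\theta=z$. Yet $\hc_1^*\bs=2\,dz$ for $-1<z<0$, so that lemma would fail if this discontinuous $H$ were allowed.
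\end{remark}

\subsection{Abstract sufficient optimality conditions}\label{sabs}

For $(t,x)$ near $(\tf,\xf)$ put $\Phi(t,x)=\beta(x)+\theta(t,\hi(x))$.

\begin{theorem}[{\cite[Theorem~3.10]{SZ}}]
Suppose that Assumptions~\ref{reg}, \ref{super} and \ref{inv} hold with $p_0=1$. If $(\tf,\xf)$ is a local minimiser of $\Phi$ on $I\times N_f$, or on $\{\tf\}\times N_f$ when the final time is prescribed, then $\wh\xi$ is a strong local minimiser.
\end{theorem}

\begin{proof}
The right hand side of \eqref{cost} is $\Phi(T,\xi(T))-\Phi(\tf,\xf)$.
\end{proof}

\subsection{The minimum time problem}\label{smin}

Let $c_0=c_f=0$ and $f^0=1$, with $T$ free, and put $P(t,x)=\hc_t(\hi(x))$. Lemma~\ref{action} also gives \cite[Theorem~3.15]{SZ}, with continuity at one point in place of the Lipschitz condition in its first hypothesis. (That hypothesis is printed with $H_t\circ\hi$. We read it as $H_t\circ P$, in agreement with \cite[Lemma~3.13]{SZ}.)

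\begin{theorem}
Suppose that Assumptions~\ref{reg}, \ref{super} and \ref{inv} hold with $p_0=1$, and that
\begin{enumerate}
\item $(t,x)\mapsto H_t(P(t,x))$ is continuous at $(\tf,\xf)$;
\item $P(t,x)$ vanishes on $T_xN_f$ for all $(t,x)\in I\times N_f$ near $(\tf,\xf)$.
\end{enumerate}
Then $\wh\xi$ is a strong local minimiser for the minimum time problem.
\end{theorem}

\begin{proof}
Since $H_t(\wh\lambda(t))=0$ a.e., the function in item~1 vanishes at $(\tf,\xf)$. Choose an open neighbourhood $\oc=(\tf-\varepsilon,\tf+\varepsilon)\times V\subseteq\uc$ of this point, with $V\cap N_f$ connected, on which item~2 holds and $H_t\circ P\ge-\frac12$.

Suppose that an admissible $\xi$, with graph in $\uc$, has $(T,\xi(T))\in\oc$ and $T<\tf$. Prolong it by a smooth curve in $V\cap N_f$ which reaches $\xf$ at time $\tf$, and let $\mu(t)=P(t,\xi(t))$. Lemma~\ref{action} gives $\ac(\mu)=\theta(\tf,\la)=\tf$. On the other hand $\alpha(\xi(0))=0$, and the integrand of $\ac(\mu)$ is at most $1$ on $[0,T]$, by \eqref{s1}, and at most $\frac12$ on $[T,\tf]$, by the choice of $\oc$. Thus $\ac(\mu)<\tf$, a contradiction.
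\end{proof}

\section{Final Comments}

We close with three observations on the scope of the argument.

\begin{itemize}
\item \textbf{Null sets.}\\
In Lemma~\ref{action}, identities which hold almost everywhere on the square are only integrated over the square. None is restricted to the diagonal, where the competitor lies. So $H_t$ need not be differentiable at any point of $\mu$, and a competitor which slides along a switching surface requires no special care.

\item \textbf{Bang--bang control.}\\
If $H=F_{\max}$ and the maximum is attained, the integrand defining $\theta$ is $p_0f^0$ evaluated at a maximising control. When $f^0$ depends on the control, this quantity can jump across a switching surface. The Lipschitz--Carath\'eodory hypothesis of \cite{SZ} may then fail, whereas Assumption~\ref{reg} allows such jumps.

\item \textbf{Second order conditions.}\\
In \cite{SZ} the exactness of the Cartan form is also used to compute the first and second derivatives of $\Phi$. Those formulae play no part in the three theorems above, and we have not reproved them.
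\end{itemize}

\end{document}
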